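\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Sbar}{\overline{S}}
\newcommand{\Db}{\overline{D}}

\begin{document}

\title{\bf A Short Convergence Proof for Weakly Coupled Broadcast Gossip on Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
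\maketitle

\begin{abstract}
Wu and Rabbat proved that broadcast gossip with companion variables reaches consensus in expectation on any strongly connected digraph, provided that the companion weight matrix is row or column substochastic and the coupling parameter is small enough. We give a short proof of this theorem, assuming only that the companion weight matrix has spectral radius at most one in place of substochasticity. One block row operation shows that the characteristic polynomial of the expected update matrix has positive derivative at $1$. For small coupling, continuity leaves just one eigenvalue undecided, and this sign places it inside the unit disc. The proof has no case distinction, computes no unperturbed eigenvectors, and uses no formula for the splitting of a multiple eigenvalue. For spectral radius exactly one and small coupling, a separate elementary argument also recovers their mean-square convergence results.
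\end{abstract}

\section{Introduction} \label{sec:intro}

Broadcast gossip lets the nodes of a wireless network agree on a value without routing or synchronization. A random node transmits, and each node that hears it moves its estimate toward the transmitted one~\cite{AY09}. Such a step changes the sum of the estimates. One remedy is to record each change in a \emph{companion variable}, which circulates through the network and is slowly fed back into the estimates~\cite{FA11,CA12}.

Wu and Rabbat~\cite{WR12} analyzed a general family of these algorithms. Their main theorem~\cite[Thm.~1]{WR12} gives consensus in expectation when the digraph is strongly connected, the matrix $B$ of companion weights satisfies $\|B\|_\infty\le1$ or $\|B\|_1\le1$, and the feedback, or coupling, parameter $\epsilon>0$ is small. There are two obstacles. The expected update matrix has negative entries, and at $\epsilon=0$ its eigenvalue $1$ can be double. This article shows that the sign of a single number resolves the resulting difficulty.

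\subsection{Related Work}

The proof in~\cite{WR12} generalizes an argument of Cai and Ishii~\cite{CA12}. It first determines whether the unperturbed eigenvalue $1$ is simple or double. In the double case, it shows that the eigenvalue is semi-simple, constructs biorthogonal left and right eigenvectors, and invokes a theorem on the first-order splitting of semi-simple eigenvalues~\cite{SE04}.

The work closest to ours is~\cite{CA12}, and two ingredients below have counterparts there, for column stochastic companion weights. Cai and Ishii show that the eigenvalue $1$ is simple for every $\epsilon>0$ (proof of their Proposition~2). They also use the fact that a single eigenvalue of a real matrix cannot leave the unit disc at a non-real point (proof of their Lemma~4). However, they rely on the splitting theorem to bring the second eigenvalue into the disc in the first place. That is the step we remove. Their later Lyapunov proof~\cite{CA14} concerns a different, nonlinear algorithm.

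Another approach regards companion variables as gradient trackers for a quadratic cost~\cite{XK18}. The analyses in~\cite{XK18,PU18} cover general smooth, strongly convex costs, with column stochastic mixing of the tracker, and~\cite{PU18} includes a gossip version. They construct adapted norms, derive three or four coupled error inequalities, and bound the spectral radius of a nonnegative comparison matrix. Bin et al.~\cite{BI19} treat quadratic costs from the viewpoint of linear systems. Testing stability by the sign of a characteristic polynomial is a classical idea, and it has been applied to such comparison matrices~\cite[Lemma~5]{PN18}. We apply it to the update matrix itself, so that no error estimates are needed.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:framework} recalls the model. Section~\ref{sec:expectation} contains our main contribution, a proof of \cite[Thm.~1]{WR12} under the weaker hypothesis $\rho(B)\le1$. Like the original, it uses the Perron--Frobenius theorem and continuity of eigenvalues. The case analysis, the eigenvector calculations and the splitting theorem are all replaced by the identity~\eqref{eq:identity}, which we have not found in earlier work.

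Section~\ref{sec:second} is a supplement and is not used in that proof. It establishes mean-square convergence for $\rho(B)=1$ and small $\epsilon$, which covers \cite[Props.~3 and~4]{WR12} together. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $e_k$ for the $k$th coordinate vector, $\one$ and $\zero$ for the vectors of ones and zeros, and $\|\cdot\|$ for the Euclidean norm. The symbols $\|M\|_\infty$, $\|M\|_1$ and $\rho(M)$ denote the maximum absolute row sum, the maximum absolute column sum and the spectral radius. The adjugate $\adj M$ is the transposed matrix of cofactors, so $M\adj M=(\adj M)M=(\det M)I$. Inequalities between matrices are entrywise.

\section{Framework for Broadcast Gossip Algorithms} \label{sec:framework}

\subsection{Network Model}

The model is that of~\cite{WR12}. The network is a digraph $\mathcal G$ without self-loops on the nodes $1,\dots,n$, where $n\ge2$. An edge $(j,k)$ means that $j$ hears $k$. The algorithm is specified by $n\times n$ matrices $A=[a_{j,k}]$ and $B=[b_{j,k}]$, vectors $d^{(1)},\dots,d^{(n)}\in\R^n$, and a number $\epsilon>0$.

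\begin{assumption} \label{ass}
The digraph $\mathcal G$ is strongly connected. The weights $a_{j,k}$, $b_{j,k}$ and $d^{(k)}_j$ belong to $(0,1]$ when $(j,k)$ is an edge, and vanish otherwise.
\end{assumption}

\subsection{Broadcast Gossip Updates}

Let $x(t)\in\R^n$ collect the estimates and $y(t)\in\R^n$ the companion variables, and put $z(t)=[x(t)^T\ y(t)^T]^T$. The algorithm starts with $y(0)=\zero$. We treat $z(0)$ as deterministic, which amounts to conditioning on it. At each step a node $k$ is drawn uniformly, independently of the past, and
\begin{equation}
z(t+1)=W_k z(t),\qquad
W_k=\begin{bmatrix} I-L_k & \epsilon D_k\\ L_k & S_k-\epsilon D_k\end{bmatrix}, \label{eq:update}
\end{equation}
where
\[
L_k=\diag(Ae_k)-Ae_ke_k^T,\qquad S_k=I-e_ke_k^T+Be_ke_k^T,\qquad D_k=\diag(d^{(k)}).
\]
The matrix $P_k=I-L_k$ is row stochastic and $S_k$ is nonnegative. Since $L_k\one=\zero$, every $W_k$ fixes $[\one^T\ \zero^T]^T$. A bar denotes the average over $k$. By independence, $\E[z(t)]=\Wb^{\,t}z(0)$.

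\section{Convergence in Expectation} \label{sec:expectation}

\begin{theorem} \label{thm:main}
Let Assumption~\ref{ass} hold and suppose that $\rho(B)\le1$. There is an $\eta>0$ such that, for every $\epsilon\in(0,\eta]$, the number $1$ is a simple eigenvalue of $\Wb$ and all other eigenvalues have modulus less than $1$. The corresponding left eigenvector $[w_1^T\ w_2^T]^T$ can be scaled so that $w_1^T\one=1$, and then, for $y(0)=\zero$,
\begin{equation}
\lim_{t\to\infty}\E\begin{bmatrix}x(t)\\ y(t)\end{bmatrix}
=\begin{bmatrix}\big(w_1^Tx(0)\big)\one\\ \zero\end{bmatrix}. \label{eq:limit}
\end{equation}
\end{theorem}

\begin{remark}
Because $\rho(B)\le\min\{\|B\|_\infty,\|B\|_1\}$, this contains \cite[Thm.~1]{WR12}.
\end{remark}

\subsection{Preliminaries and the Plan}

The matrices
\[
\Pb=I-\tfrac1n\diag(A\one)+\tfrac1nA
\qquad\text{and}\qquad
\Sbar=\big(1-\tfrac1n\big)I+\tfrac1nB
\]
are nonnegative, and their entries are positive on the diagonal and on the edges of $\mathcal G$. By strong connectivity they are \emph{primitive}, meaning that some power is positive. Also $\rho(\Pb)=1$ and $\rho(\Sbar)\le1$. The diagonal of $\Db$ is positive, since every node hears some other node. We have $\Lb=I-\Pb$, and we set
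\[
K=I-\Sbar,\qquad \chi(\lambda)=\det(\lambda I-\Wb).
\]
We will show that $\chi'(1)>0$, and then use this to locate the one eigenvalue that continuity does not control.

\subsection{Background}

We use three textbook facts~\cite{HJ13}.
\begin{enumerate}
\item (Perron--Frobenius.) If $M$ is primitive, then $\rho(M)>0$ is an algebraically simple eigenvalue with positive left and right eigenvectors, and all other eigenvalues have smaller modulus.
\item The roots of a monic polynomial of fixed degree, counted with multiplicity, depend continuously on its coefficients.
\item (Jacobi's formula.) The derivative of $\det(N+\mu T)$ at $\mu=0$ is $\tr\big((\adj N)T\big)$.
\end{enumerate}
The next statement is also a classical part of Perron--Frobenius theory~\cite[Ch.~XIII]{GA59}. We include its proof for completeness.

\begin{lemma} \label{lem:adj}
If $M$ is primitive and $\lambda\ge\rho(M)$, then $\det(\lambda I-M)\ge0$ and $\adj(\lambda I-M)>0$.
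\end{lemma}

\begin{proof}
The largest real root of $f(\lambda)=\det(\lambda I-M)$ is the simple root $r=\rho(M)$. Hence $f>0$ on $(r,\infty)$ and $f'(r)>0$. For $\lambda>r$ the adjugate is $f(\lambda)\sum_{m\ge0}\lambda^{-m-1}M^m>0$. For $\lambda=r$ it is annihilated on both sides by $rI-M$, so it is a multiple of the outer product of the positive right and left eigenvectors. The multiple is positive because the trace is $f'(r)$.
\end{proof}

\subsection{The Characteristic Polynomial at One}

\begin{lemma} \label{lem:sign}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\epsilon>0$,
\begin{equation}
\chi'(1)=\det(K)\,\tr(\adj\Lb)+\epsilon\,\tr\big((\adj\Lb)\,\Db\,(\adj K)\big)>0. \label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
Adding the first block row of $(1+\mu)I-\Wb$ to the second gives
\[
\chi(1+\mu)=\det(N+\mu T),\qquad
N=\begin{bmatrix}\Lb&-\epsilon\Db\\0&K\end{bmatrix},\qquad
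T=\begin{bmatrix}I&0\\I&I\end{bmatrix}.
\]
Since $N$ is block triangular,
\[
\adj N=\begin{bmatrix}\det(K)\adj\Lb&\epsilon\,(\adj\Lb)\,\Db\,(\adj K)\\0&\det(\Lb)\adj K\end{bmatrix}.
\]
(For invertible diagonal blocks this is $(\det N)N^{-1}$, and it extends to all blocks by continuity.) Jacobi's formula says that $\chi'(1)$ is the sum of the traces of these three blocks. As $\det\Lb=0$, this is the equality in~\eqref{eq:identity}. Lemma~\ref{lem:adj}, applied to $\Pb$ and $\Sbar$ at $\lambda=1$, shows that the first term is nonnegative and the second is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\Wb$ fixes $[\one^T\ \zero^T]^T$, the quotient $\chi(\lambda)/(\lambda-1)$ is a real monic polynomial whose coefficients are continuous in $\epsilon$. Call its roots $\lambda_2,\dots,\lambda_{2n}$. At $\epsilon=0$, the matrix $\Wb$ is block triangular with diagonal blocks $\Pb$ and $\Sbar$, so these roots are $\rho(\Sbar)>0$ and $2n-2$ numbers in the open unit disc. By continuity, there is an $\eta>0$ such that for each $\epsilon\in(0,\eta]$ the roots can be numbered to satisfy
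\[
\Re\lambda_2>0\qquad\text{and}\qquad|\lambda_i|<1\quad(i\ge3).
\]
Suppose that $|\lambda_2|\ge1$. Its conjugate is a root of the same modulus and must therefore be $\lambda_2$ itself. Thus $\lambda_2$ is real and $\lambda_2\ge1$. The product $\prod_{i\ge3}(1-\lambda_i)$ is positive, because its real factors are positive and the others occur in conjugate pairs. Hence
\[
\chi'(1)=(1-\lambda_2)\prod_{i\ge3}(1-\lambda_i)\le0,
\]
contradicting Lemma~\ref{lem:sign}. So all of $\lambda_2,\dots,\lambda_{2n}$ lie in the open unit disc.

By the Jordan form, $\Wb^{\,t}$ converges to the projection $[\one^T\ \zero^T]^T[w_1^T\ w_2^T]$, where $[w_1^T\ w_2^T]$ is the left eigenvector for $1$ with $w_1^T\one=1$. Applying this to $z(0)$ gives~\eqref{eq:limit}. \qed

\section{Convergence in the Second Moment} \label{sec:second}

The proof of the main theorem is complete. We now show that the mean-square results of~\cite{WR12}, derived there by splitting a fourfold eigenvalue, do not need the splitting theorem either.

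In this section $\rho(B)=1$, so $\rho(\Sbar)=1$. Let $v$ and $p$ be the positive left eigenvectors of $\Sbar$ and $\Pb$, respectively, with $v^T\one=p^T\one=1$. Then $v^TB=v^T$, and so $v^TS_k=v^T$ for every $k$. Define
\[
J=\begin{bmatrix}\one\\ \zero\end{bmatrix}\begin{bmatrix}v^T&v^T\end{bmatrix},\qquad \Pi=I-\one p^T,
\]
and note that $W_kJ=JW_k=J^2=J$.

\begin{theorem} \label{thm:second}
Let Assumption~\ref{ass} hold and suppose that $\rho(B)=1$. There is an $\eta'>0$ such that, for every $\epsilon\in(0,\eta']$ and every $z(0)\in\R^{2n}$, the error $\E\|z(t)-Jz(0)\|^2$ tends to zero geometrically. In particular, if $y(0)=\zero$, then $x(t)\to(v^Tx(0))\one$ and $y(t)\to\zero$ in mean square.
\end{theorem}

\begin{remark}
The unbiased algorithms of~\cite{WR12} have column stochastic $B$, so $v=\one/n$ and the limit is the average. The biased ones have row stochastic $B$. Both are covered. The spectral inequality in \cite[Props.~3 and~4]{WR12} follows too. Indeed, the product $\Phi(t)$ of the first $t$ update matrices tends to $J$ in mean square, so
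\[
\big(\E[W_k\otimes W_k]-J\otimes J\big)^t=\E[\Phi(t)\otimes\Phi(t)]-J\otimes J\to0,
\]
and the matrix in parentheses has spectral radius less than $1$.
\end{remark}

The proof combines three known devices: coefficients of ergodicity~\cite{SE81}, a three-part error decomposition of the kind used for gradient tracking~\cite{PU18} (with the variable $x+y$, as in~\cite{BI19}), and a correction of the slow variable, as in the perturbed Lyapunov function method~\cite{KY03}. Below, $\E_k$ is the average over $k$, and $C$ denotes constants that depend only on the weights and may change from line to line.

\begin{lemma} \label{lem:forms}
Under the hypotheses of Theorem~\ref{thm:second}, there are quadratic forms $F$ on $\R^n$ and $G$ on $v^\perp$ with $\|\Pi x\|^2\le F(x)\le C\|\Pi x\|^2$ and $\|s\|^2\le G(s)\le C\|s\|^2$, such that
\begin{align*}
\E_kF(P_kx+f_k)&\le F(x)-\|\Pi x\|^2+C\,\E_k\|f_k\|^2,\\
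\E_kG(S_ks+g_k)&\le G(s)-\|s\|^2+C\,\E_k\|g_k\|^2
\end{align*}
for all $x,f_1,\dots,f_n\in\R^n$ and $s,g_1,\dots,g_n\in v^\perp$.
\end{lemma}

\begin{proof}
No $P_k$ increases $\osc(x)=\max_ix_i-\min_ix_i$. Each $S_k$ preserves $v^\perp$ and does not increase $|s|_v=\sum_iv_i|s_i|$. We exhibit a strictly contracting product of each kind.

Let all nodes broadcast once, in order of increasing number of hops from node $1$. If the $P_k$ are applied to $e_1$ in this order, each node has a positive value by its turn and stays positive. The product $M$ therefore satisfies $M\ge\delta\one e_1^T$ for some $\delta>0$. Subtracting $\delta\one e_1^T$ from $M$ shows that $\osc(Mx)\le(1-\delta)\osc(x)$.

Next let all nodes except $1$ broadcast once, in order of decreasing number of hops to node $1$. On nonnegative vectors, $S_k$ can decrease only coordinate $k$, and it passes a positive share of that coordinate to each node that hears $k$. Starting from any $e_j$, a positive amount thus travels along a shortest path to node $1$. The product $M'$ therefore satisfies $M'\ge\delta'e_1v^T$ for some $\delta'>0$. For $s\in v^\perp$ we get $|M's|_v=|(M'-\delta'e_1v^T)s|_v\le(1-\delta'v_1)|s|_v$.

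Let $k_1,k_2,\dots$ be independent uniform nodes. Each successive block of $n$ of them begins with a given one of these two sequences with probability at least $n^{-n}$. Also, $\osc(x)$ is equivalent to $\|\Pi x\|$, and $|s|_v$ to $\|s\|$. Hence the series
\[
F(x)=2\sum_{t\ge0}\E\|\Pi P_{k_t}\cdots P_{k_1}x\|^2,\qquad
G(s)=2\sum_{t\ge0}\E\|S_{k_t}\cdots S_{k_1}s\|^2
\]
converge geometrically and satisfy the stated bounds. Conditioning on $k_1$ gives $\E_kF(P_kx)=F(x)-2\|\Pi x\|^2$. By the Cauchy--Schwarz inequality for $F$,
\[
F(P_kx+f_k)-F(P_kx)\le C\|\Pi x\|\,\|f_k\|+C\|f_k\|^2\le\|\Pi x\|^2+C\|f_k\|^2 .
\]
Averaging proves the first inequality, and the second is proved in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $\epsilon\le1$, and put $s=x+y$ and $u=\Pi x$. After subtracting the fixed point $Jz(0)$, we may assume that $v^Ts=0$ at all times. With a superscript $+$ for the value after node $k$ broadcasts, \eqref{eq:update} reads
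\begin{equation}
x^+=P_kx+\epsilon D_ky,\qquad s^+=s-(I-S_k)y=S_ks+(I-S_k)x. \label{eq:xs}
\end{equation}

The kernel of $K$ is spanned by a positive vector $q$ with $v^Tq=1$. Let $c=p^T\Db q>0$. The row vector $p^T\Db-cv^T$ annihilates $q$, so it equals $h^TK$ for some $h\in\R^n$. Define $\alpha=p^Tx+\epsilon h^Ts$. Since $p^T\Lb=\zero^T$ and $v^Ty=-v^Tx$,
\begin{equation}
\alpha^+-\alpha=-p^TL_ku+\epsilon\big(p^TD_k-h^T(I-S_k)\big)y,\qquad
\E_k[\alpha^+-\alpha]=-\epsilon c\,v^Tx. \label{eq:drift}
\end{equation}
From $x=(\alpha-\epsilon h^Ts)\one+u$ we obtain
\[
\|x\|^2\le C(\alpha^2+\|u\|^2+\epsilon^2\|s\|^2),\qquad
\|y\|^2\le C(\alpha^2+\|u\|^2+\|s\|^2).
\]
Moreover, both $(\alpha-v^Tx)^2$ and $(\alpha^+-\alpha)^2$ are at most $C(\epsilon^2\alpha^2+\|u\|^2+\epsilon^2\|s\|^2)$. Expanding $(\alpha^+)^2$ and using~\eqref{eq:drift} with $2\alpha\,v^Tx\ge\alpha^2-(\alpha-v^Tx)^2$ gives the first inequality below. The other two follow from Lemma~\ref{lem:forms} and~\eqref{eq:xs}, because $(I-S_k)x\in v^\perp$:
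\begin{align*}
\E_k(\alpha^+)^2-\alpha^2&\le-\epsilon c\,\alpha^2+C(\epsilon^2\alpha^2+\|u\|^2+\epsilon^2\|s\|^2),\\
\E_kF(x^+)-F(x)&\le-\|u\|^2+C\epsilon^2(\alpha^2+\|u\|^2+\|s\|^2),\\
\E_kG(s^+)-G(s)&\le-\|s\|^2+C(\alpha^2+\|u\|^2+\epsilon^2\|s\|^2).
\end{align*}
Consequently $V=\alpha^2+\epsilon^{-1/3}F(x)+\epsilon^{4/3}G(s)$ satisfies
\[
\E_kV^+-V\le-(c\epsilon-C\epsilon^{4/3})\,\alpha^2-(\epsilon^{-1/3}-C)\,\|u\|^2-(\epsilon^{4/3}-C\epsilon^{5/3})\,\|s\|^2 .
\]
For all sufficiently small $\epsilon$, the three quantities in parentheses are positive. For each such $\epsilon$, the upper bounds on $F$ and $G$ give $\E_kV^+\le\gamma V$ for some $\gamma<1$, so $\E[V]$ decays geometrically. The lower bounds on $F$ and $G$ show that $\|x\|^2+\|y\|^2$ is at most a fixed multiple of $V$, and the theorem follows.
\end{proof}

\section{Conclusion and Future Work} \label{sec:conclusion}

On a strongly connected digraph with $\rho(B)\le1$, convergence in expectation for small $\epsilon$ follows from the inequality $\chi'(1)>0$. The two terms of~\eqref{eq:identity} correspond to the two cases of the original proof. The first is positive when companion mass is dissipated, and the second keeps the sum positive when it is conserved.

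As in the general theorem of~\cite{WR12}, our thresholds $\eta$ and $\eta'$ are not explicit, and we have not revisited the bounds and optimal parameters obtained there for special weights. Since Lemma~\ref{lem:sign} holds for every $\epsilon>0$, an explicit $\eta$ requires only a quantitative form of the continuity step. It would be useful to have a sharp one for unbalanced digraphs.

\end{document}
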